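# Minimax Rates for a Linear Domain-Specific Factor in Affine Model Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine model transfer with a linear domain-specific factor predicts a target output by $g_1(Z)+g_2(Z)\gamma^\top W$, where $Z$ comes from a source model and $W$ consists of interpretable features. The vector $\gamma$ is read as a description of how the domains differ, but the existing guarantees concern prediction only. This paper determines how accurately $\gamma$ can be learned. We assume fixed dimensions, Gaussian noise, Hölder functions $g_1,g_2$ with exponents at most one, and an unknown design in which $Z$ has a bounded density and $W$ is bounded and nondegenerate given $Z$. For a nonnegative $g_2$ of fixed size, we find the minimax risk up to constants for all labeled and unlabeled sample sizes. It has four regimes, governed by groups of one, two, three and four nearby samples. For Lipschitz functions of $d\ge2$ source features and $n$ samples, all labeled, the rate is $n^{-3/(2d+2)}$. We also treat a small $g_2$ of unknown sign. For equal exponents and no unlabeled data, and in a further explicit range, not knowing the sign costs as much as erasing all but an explicit fraction of the labels.

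## 1 Introduction

Transfer learning uses a model trained on a source domain to compensate for a shortage of target data. Hypothesis transfer methods combine the source output with a correction learned on the target [2, 3]. Minami, Fukumizu, Hayashi and Yoshida [1] showed that a consistency requirement under the squared loss leads to the form $g_1(f_s)+g_2(f_s)g_3(x)$, which they call affine model transfer. Here $f_s$ denotes the source features, $g_1$ and $g_2$ describe the shift between the domains, and $g_3$ is the domain-specific factor.

One motivation for this form is that $g_3$ can be inspected separately. In their study of scientific documents, the authors of [1] take $g_3$ to be linear, constrain $g_2$ to be positive, and use the coefficients of $g_3$ to decide which phrases raise a review score. Their theorems bound the generalization error and the excess risk of the whole predictor. Such bounds control the coefficients only at the rate at which $g_1$ and $g_2$ are learned.

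This study asks how far that rate can be improved. We call $g_2$ the *gate*. Our contributions are the following; the first three hold under Gaussian noise and Assumptions 2.1–2.3, which include Hölder exponents at most one.

- For a nonnegative gate of fixed size, we determine the minimax risk for the coefficients with no logarithmic gap. The lower bound applies even to deciding the sign of one coefficient.
- The result covers unlabeled inputs and shows how many are needed to reach the parametric rate.
- Under the conditions of Theorem 4.2, we determine what the positivity constraint is worth. Removing it discounts the labels by an explicit factor, which is one exactly when the gate is at least as large as its own nonparametric estimation rate.
- With bounded kernels, as in [1], a nondegenerate design and a gate of positive mean, we obtain the parametric rate without any eigenvalue assumption.

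## 2 Domain-Specific Factors in Affine Model Transfer

### 2.1 Model

For an input $x$, let $Z=f_s(x)\in[0,1]^d$ be the source features and let $W=w(x)\in\mathbb R^p$, $p\ge2$, be the interpretable features. The output is
$$Y=g_1(Z)+g_2(Z)\,\gamma^\top W+\xi,\qquad \|\gamma\|=1,\tag{1}$$
where $\xi\sim N(0,\sigma^2)$ is independent of $(Z,W)$ and $\sigma>0$. We observe $m$ independent copies of $(Z,W)$, of which the first $n$ are labeled, with $m\ge n\ge6$.

Fix $B>1$, $\kappa\in(0,1/p)$ and $\beta_1,\beta_2\in(0,1]$. The size $\tau\in(0,1]$ of the gate may depend on $n$ and $m$.

**Assumption 2.1 (Design).** $Z$ has a density bounded by $B$, $\|W\|\le1$, and $\operatorname{Cov}(W\mid Z)\succeq\kappa I$.

**Assumption 2.2 (Smoothness).** $|g_1|\le1$, and $|g_j(z)-g_j(z')|\le\|z-z'\|_\infty^{\beta_j}$ for $j=1,2$.

**Assumption 2.3 (Size of the gate).** $|g_2|\le\tau$ and $P(|g_2(Z)|\ge\tau/2)\ge1/2$.

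The covariance condition prevents $g_1$ from absorbing the domain-specific factor. The law of $W$ given $Z=z$ need not be smooth in $z$. A small $\tau$ means that the source features explain almost all of the signal.

Let $\mathcal R_+$ be the minimax value of $(\mathbb E\|\hat\gamma-\gamma\|^2)^{1/2}$ over all distributions satisfying these assumptions with $g_2\ge0$. Without positivity, $\gamma$ is identified only up to sign. We then use the loss $\min(\|\hat\gamma-\gamma\|,\|\hat\gamma+\gamma\|)$ and call the corresponding minimax risk $\mathcal R_\pm$. Estimators may use all parameters of the class.

Positive constants $c,C$ depend only on $d,p,\beta_1,\beta_2,B,\kappa,\sigma$. Matrices carry the Frobenius norm. Put
$$u_j=d/\beta_j,\qquad u=\max(u_1,u_2),\qquad v=\min(u_1,u_2).$$

### 2.2 Relation to Existing Results

Let $h$ be the regression function in (1), and let $\hat h$ be a fitted function of the same form. Taking conditional variances given $Z$ yields
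$$\mathbb E(\hat h-h)^2\ge\kappa\,\mathbb E\|\hat g_2(Z)\hat\gamma-g_2(Z)\gamma\|^2\ge\frac{\kappa\tau^2}{8}\sin^2\angle(\hat\gamma,\gamma).$$
An excess risk of order $n^{-1/(1+s)}$, as in Theorem 4.4 of [1], therefore gives the rate $n^{-1/(2+2s)}/\tau$ for the direction of $\gamma$. For our Hölder classes the analogue of $s$ is $u/2$, so the benchmark is $n^{-1/(2+u)}/\tau$.

If $g_2$ is known, (1) is a partially linear model [4]. The model is also a varying index coefficient model, for which [11] gives estimators that use knowledge of the covariate distribution.

The closest results under low smoothness concern variances and treatment effects [5–10]. Close pairs of samples are used for variance estimation in [5, 7, 10] and for treatment effects in [8]. In (1), a close pair is used up by the two unknown values $g_1(z)$ and $g_2(z)$, so larger groups determine the rate. To our knowledge, the minimax rates for (1) have not been obtained before.

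Several ideas in our proofs come from earlier work. Eliminating nuisance parameters by contrasts is standard for panel data [12]. Priors that correlate the design with the regression function appear in [6], and designs with gaps between cells in [7, 9]. Aronow and Lopatto [10] match design-weighted moments to any fixed order under a common prior for the design, which is the technique closest to ours. The new part of our lower bound is a nested prior for two interacting nuisance functions. It hides $\gamma$ from a close pair even when arbitrarily many isolated samples share one of the pair's nuisance values.

## 3 Estimation

Fix a target accuracy $0<\delta\le\tau$ and suppose that
$$\beta_1\le\beta_2\quad\text{or}\quad\delta^{\beta_2/\beta_1}\le\tau.\tag{C}$$
Let $\langle t\rangle$ be the largest number $2^{-j}\le t$ with $j\in\{0,1,\dots\}$. For a small constant $K\le 1$, partition $[0,1]^d$ into cubes of side $\langle Kx^{1/d}\rangle$ for four values of $x$:

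| Cubes | fine cells | coarse cells | blocks | sub-blocks |
|---|---|---|---|---|
| $x$ | $\delta^u$ | $\delta^v$ | $\tau^{u_2}$ | $\tau^u$ |
| Volume | $q_f$ | $q_c$ | $q_b$ | $q_s$ |

Fine cells refine coarse cells, and sub-blocks refine blocks. By (C), coarse cells refine blocks.

**Contrasts.** For a candidate unit vector $\theta$, write $t_i=\theta^\top W_i$ and $t_{ij}=t_i-t_j$.

If $m\delta^v\le1$, let $k=3$ and let $E_0$ be the event that $Z_1,Z_2,Z_3$ share a fine cell. Set
$$(c_1,c_2,c_3)=(t_{23},t_{31},t_{12}).$$
Otherwise let $k=4$. Let $E_0$ be the event that $Z_1,Z_2$ share a fine cell, $Z_3,Z_4$ share a fine cell, and all four share a coarse cell. Set
$$(c_1,\dots,c_4)=\begin{cases}(t_{43},\,-t_{43},\,-t_{21},\,t_{21}),&\beta_1\le\beta_2,\\ (t_2t_{43},\,-t_1t_{43},\,-t_4t_{21},\,t_3t_{21}),&\beta_1>\beta_2.\end{cases}$$
In every case $\sum_i c_i=\sum_i c_it_i=0$. When $k=4$, the sum that multiplies the rougher function vanishes on each pair separately.

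For two further samples, let $E_1$ be the event that $Z',Z''$ share a sub-block. Let $E_2$ be the event that $E_0$ and $E_1$ occur in the same block. Define
$$D=\sum_ic_iW_i,\qquad R=\sum_ic_iY_i,\qquad h_0=kc_1DY_1,\qquad h_1=2(W'-W'')Y'.$$

**Statistics.** Let $|E|$ denote the Lebesgue measure of an event on the $Z$ coordinates, and put $[h;E]=\mathbb E[h1_E]/|E|$. We use one of three functions of $\theta$.

- **(I)** For a nonnegative gate, $T(\theta)=[h_0;E_0]$.
- **(II)** For a gate of unknown sign, when $n\tau^{u_2}\ge1$ and $m\tau^{u_1}\ge1$, $T(\theta)=[h_0h_1^\top;E_2]$.
- **(III)** For a gate of unknown sign, when $\beta_1=\beta_2$, $m=n$ and $n\tau^u<1$, we have $k=3$ and take
$$T(\theta)=\big[D(W_1-W_2)^\top\{R(Y_1-Y_2)-\sigma^2(c_1-c_2)\};E_0\big].$$

To estimate $[h;E]$, assign disjoint subsamples to the arguments of $h$. An argument whose label is used receives $\lfloor n/6\rfloor$ labeled samples, and every other argument receives $\lfloor m/6\rfloor$ inputs. Then average $h1_E/|E|$ over all resulting tuples.

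Let $\hat\theta$ minimize $\|\hat T(\theta)\|$ on the unit sphere. In cases (II) and (III), output $\hat\gamma=\hat\theta$. In case (I), also estimate $G=[h_1;E_1]$ and choose $\hat\gamma\in\{\hat\theta,-\hat\theta\}$ with $\hat\gamma^\top\hat G\ge0$.

## 4 Theoretical Results

Define
$$\phi(\delta)=\min\big\{1,\ m\delta^u,\ (m\delta^u)^2\max(1,m\delta^v)\big\}.$$
This plays the role of the fraction of labels that are useful at accuracy $\delta$. For $N>0$, the unique positive root of $N\delta^2\phi(\delta)=1$ is
$$\delta(N,m)=\max\Big\{N^{-\frac12},\ (Nm)^{-\frac1{2+u}},\ \min\big\{(Nm^2)^{-\frac1{2+2u}},\ (Nm^3)^{-\frac1{2+2u+v}}\big\}\Big\}.$$
All proofs are in the Supplementary Material.

### 4.1 Nonnegative Gates

**Theorem 4.1.** *Consider model (1) under Assumptions 2.1–2.3 with $g_2\ge0$, and let $\delta=\delta(n,m)$. Then*
$$\mathcal R_+\ge c\min(1,\delta/\tau).$$
*Moreover, every rule for deciding the sign of $\gamma_2$ errs with probability at least $1/3$ for some distribution in the class with $|\gamma_2|\ge c\min(1,\delta/\tau)$. If (C) holds, then also*
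$$\mathcal R_+\le C\min(1,\delta/\tau).$$

Condition (C) always holds when $\tau=1$, and it holds for large $n$ when $\tau$ is fixed. For fixed $\tau$ and $m=n$, the theorem gives the following rates.

| Range | Minimax rate | Limiting group of samples |
|---|---|---|
| $u\le2$ | $n^{-1/2}$ | single samples |
| $v\le2<u$ | $n^{-2/(2+u)}$ | pairs |
| $2<v\le\frac23(1+u)$ | $n^{-4/(2+2u+v)}$ | two nearby pairs |
| $v>\frac23(1+u)$ | $n^{-3/(2+2u)}$ | triples |

Every row improves on the prediction benchmark $n^{-1/(2+u)}$. The last two rows are slower than the pair rate $n^{-2/(2+u)}$. For Lipschitz functions of sixteen source features, the benchmark is $n^{-1/18}$, the pair rate would be $n^{-1/9}$, and the minimax rate is $n^{-3/34}$.

Unlabeled inputs help because each group needs only one label. For fixed $\tau$, the rate $n^{-1/2}$ is attainable if and only if $m\gtrsim n^{u/2}$.

### 4.2 Gates of Unknown Sign

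Put
$$\rho=\min\big\{1,\ \tau^2\max(1,n\tau^{u_2})\big\}.$$

**Theorem 4.2.** *Consider model (1) under Assumptions 2.1–2.3. Let $\delta=\delta(\rho n,m)$ and suppose that (C) holds. Then*
$$\mathcal R_\pm\ge c\min(1,\delta/\tau).$$
*The matching bound $\mathcal R_\pm\le C\min(1,\delta/\tau)$ holds in each of the following cases:*

*(a) $\beta_1=\beta_2$ and $m=n$, with any $\tau\in(0,1]$;*

*(b) $n\tau^{u_2}\ge1$ and $m\tau^{u_1}\ge1$.*

In these cases, dropping positivity replaces $n$ by $\rho n$ in the rate and leaves $m$ unchanged. A gate of size $\tau$ keeps its sign on a region of volume about $\tau^{u_2}$, and $\rho$ measures what the labels in that region reveal about the sign. We have $\rho=1$ exactly when $\tau\ge n^{-1/(2+u_2)}$.

In case (a), consistent estimation is possible if and only if $\tau/\tau_n\to\infty$, where
$$\tau_n=\begin{cases}\max\{n^{-1/2},\ n^{-3/(2+2u)}\}&\text{for a nonnegative gate},\\ \max\{n^{-2/(4+u)},\ n^{-3/(4+2u)}\}&\text{for a gate of unknown sign}.\end{cases}$$
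The two thresholds differ by a power of $n$. Between them, the positivity constraint of [1] is what makes the direction of $\gamma$ learnable.

### 4.3 Bounded Kernels

The slow regimes do not occur when $g_1$ and $g_2$ lie in the kernel classes used in [1]. The next result is a short application of kernel balancing weights (see [13]).

**Proposition 4.3.** *In model (1), let $Z$ take values in any measurable space, with $\|W\|\le1$ and $\operatorname{Cov}(W\mid Z)\succeq\kappa I$. Suppose that each $g_j$ lies in the unit ball of a known RKHS whose feature map satisfies $\|\Phi_j\|\le1$, and that $\mathbb Eg_2(Z)\ge\tau$. Then there is an estimator with $\mathbb E\|\hat\gamma-\gamma\|^2\le C/(n\tau^2)$.*

## 5 Conclusions

Under our assumptions, a linear domain-specific factor with a gate of fixed size can be learned faster than the transferred predictor. The limit is set by the number of small groups of samples in which both transfer functions cancel. For a weak gate, knowledge of its sign can change the rate as well.

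We have not treated Hölder exponents above one, growing $p$, or adaptation to the class parameters. Our lower bounds use densities that vanish on part of the cube. For weak gates outside the conditions of Theorems 4.1 and 4.2, the exact rate remains open.

## References

[1] S. Minami, K. Fukumizu, Y. Hayashi, and R. Yoshida, "Transfer learning with affine model transformation," *NeurIPS*, 2023. arXiv:2210.09745.

[2] I. Kuzborskij and F. Orabona, "Stability and hypothesis transfer learning," *ICML*, 2013.

[3] S. S. Du, J. Koushik, A. Singh, and B. Póczos, "Hypothesis transfer learning via transformation functions," *NeurIPS*, 2017.

[4] P. M. Robinson, "Root-N-consistent semiparametric regression," *Econometrica*, 1988.

[5] J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, 2008.

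[6] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, "Semiparametric minimax rates," *Electronic Journal of Statistics*, 2009.

[7] Y. Shen, C. Gao, D. Witten, and F. Han, "Optimal estimation of variance in nonparametric regression with random design," *Annals of Statistics*, 2020.

[8] Z. Gao and Y. Han, "Minimax optimal nonparametric estimation of heterogeneous treatment effects," *NeurIPS*, 2020. arXiv:2002.06471.

[9] E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman, "Minimax rates for heterogeneous causal effect estimation," *Annals of Statistics*, 2024. arXiv:2203.00837.

[10] P. M. Aronow and P. Lopatto, "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170, 2026.

[11] S. Na, Z. Yang, Z. Wang, and M. Kolar, "High-dimensional varying index coefficient models via Stein's identity," *JMLR*, 2019. arXiv:1810.07128.

[12] S. Bonhomme, "Functional differencing," *Econometrica*, 2012.

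[13] D. A. Hirshberg and S. Wager, "Augmented minimax linear estimation," *Annals of Statistics*, 2021.

[14] Y. Wu and H. H. Zhou, "Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations," *Mathematical Statistics and Learning*, 2021.

[15] E. J. McShane, "Extension of range of functions," *Bulletin of the AMS*, 1934.

# Supplementary Material

## A Proofs

### A.1 Proof of the Upper Bounds in Theorems 4.1 and 4.2

If $\delta>\tau$, any fixed unit vector attains the bound. Assume $\delta\le\tau$ and use the estimator of Section 3. Case (I) covers Theorem 4.1, and cases (II) and (III) together cover Theorem 4.2.

Put $\eta_0=K^{\min(\beta_1,\beta_2)}$. Assumption 2.2 gives two facts.

- Both functions vary by at most $\delta$ on a fine cell, and the smoother one does so on a coarse cell.
- The gate varies by at most $\eta_0\tau$ on a block, and both functions do so on a sub-block.

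**Step 1: Population statistics.** Constants in this step do not depend on $K$. Fix $\theta$ and write $\gamma=\theta\cos\alpha+e\sin\alpha$, where $e\perp\theta$ is a unit vector and $\sin\alpha\ge0$.

For a block $Q$, let $p_Q=P(Z\in Q)/q_b$. Let $g_Q$ be a value of $g_2$ on $Q$, chosen with $|g_Q|\ge\tau/2$ if possible. Assumption 2.3 and Jensen's inequality give
$$q_b\sum_{Q:\,|g_Q|\ge\tau/2}p_Q^{\,j}\ge2^{-j}\qquad(j\ge1).\tag{S.1}$$

Define the block averages
$$[h;E_0]_Q=\frac{\mathbb E[h1_{E_0}1\{Z_1\in Q\}]}{|E_0|q_b},\qquad [h;E_1]_Q=\frac{\mathbb E[h1_{E_1}1\{Z'\in Q\}]}{|E_1|q_b}.$$
They satisfy
$$p_Q^k\le[1;E_0]_Q\le B^k,\qquad p_Q^2\le[1;E_1]_Q\le B^2.\tag{S.2}$$
The upper bounds follow from the density bound. For the lower bounds, let $P_i$ be the probabilities of the fine cells in $Q$. If $k=3$, then $|E_0|=q_f^2$ and $\sum_iP_i^3\ge p_Q^3q_f^2q_b$. If $k=4$, then $|E_0|=q_f^2q_c$, and summing over coarse cells $H\subset Q$ gives
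$$\sum_H\Big(\sum_{i\subset H}P_i^2\Big)^2\ge\frac{q_c}{q_b}\Big(\sum_iP_i^2\Big)^2\ge p_Q^4q_f^2q_cq_b.$$
The bound for $E_1$ is the Cauchy–Schwarz inequality.

Consider the cyclic shifts when $k=3$, and the group generated by $1\leftrightarrow2$ and $(1,2)\leftrightarrow(3,4)$ when $k=4$. These permutations preserve $E_0\cap\{Z_1\in Q\}$ and act transitively on the positions. They carry the contrast to itself up to a common sign. Hence the $k$ terms $c_iDY_i$ have the same block average. The same argument applies to $E_1$, so
$$T_Q:=[h_0;E_0]_Q=[DR;E_0]_Q,\qquad G_Q:=[h_1;E_1]_Q=[(W'-W'')(Y'-Y'');E_1]_Q.$$

On $E_0$, the cancellations in Section 3 make both $\sum_i c_ig_1(Z_i)$ and $\sum_i c_it_ig_2(Z_i)$ of order $\delta$. Thus, on $E_0\cap\{Z_1\in Q\}$, conditioning on all inputs gives
$$\mathbb E[R\mid Z,W]=\sin\alpha\,\{g_Q\,e^\top D+O(\eta_0\tau)\}+O(\delta).\tag{S.3}$$
For two samples in a sub-block of $Q$,
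$$\mathbb E[Y'-Y''\mid Z,W]=g_Q\,\gamma^\top(W'-W'')+O(\eta_0\tau).\tag{S.4}$$

Given the $Z_i$, the $W_i$ are independent with covariances at least $\kappa I$. The coefficient $c_1$ does not involve $W_1$. The variable $e^\top D$ is affine in $W_1$, with gradient $c_1e$ plus a multiple of $\theta$. Therefore
$$\mathbb E[(e^\top D)^2\mid Z]\ge\kappa\,\mathbb E[c_1^2\mid Z]\ge2\kappa^3.$$
Combining this with (S.2)–(S.4), we obtain
$$e^\top T_Q=\sin\alpha\,\{g_Qx_Q+O(\eta_0\tau)\}+O(\delta),\qquad \gamma^\top G_Q=g_Qy_Q+O(\eta_0\tau),$$
where $2\kappa^3p_Q^k\le x_Q\le C$ and $2\kappa p_Q^2\le y_Q\le C$. We also have
$$\|T_Q\|\le C(\tau\sin\alpha+\delta),\qquad \|G_Q\|\le C\tau.\tag{S.5}$$

In case (I), $T=q_b\sum_QT_Q$, $G=q_b\sum_QG_Q$ and $g_Q\ge0$. In case (II), $T=q_b\sum_QT_QG_Q^\top$, so $e^\top T\gamma$ has leading term $\sin\alpha\,q_b\sum_Qg_Q^2x_Qy_Q$.

In case (III), the subtracted term is the conditional covariance of $R$ and $Y_1-Y_2$. A fine cell lies in a sub-block, so (S.3) and (S.4) give $\|T(\gamma)\|\le C\tau\delta$ and
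$$e^\top T\gamma=\sin\alpha\Big\{q_b\sum_Qg_Q^2z_Q+O(\eta_0\tau^2)\Big\}+O(\tau\delta),$$
where $z_Q=[(e^\top D)^2(\gamma^\top\Delta)^2;E_0]_Q$ and $\Delta=W_1-W_2$. The gradient of $e^\top D$ in $W_3$ is $(\theta^\top\Delta)e-(e^\top\Delta)\theta$, whose norm is at least $|\gamma^\top\Delta|$. Consequently
$$\mathbb E[(e^\top D)^2(\gamma^\top\Delta)^2\mid Z]\ge\kappa\,\mathbb E[(\gamma^\top\Delta)^4\mid Z]\ge4\kappa^3,$$
and $z_Q\ge4\kappa^3p_Q^3$.

Now apply (S.1), and fix $K$ small enough to absorb the terms containing $\eta_0$. Let $\ell=1$ in case (I) and $\ell=\tau$ otherwise. For every unit vector $\theta$,
$$\|T(\theta)\|\ge\ell\,(c\tau\sin\alpha-C\delta),\qquad \|T(\gamma)\|\le C\ell\delta.\tag{S.6}$$
In case (I), we also have $\gamma^\top G\ge c\tau$ and $\|G\|\le C\tau$.

**Step 2: Variance.** Consider the estimator of $[h;E]$ with subsample sizes $n_j$. For a set $J$ of positions, let $X_J$ denote the samples in those positions. Sorting pairs of tuples by the positions they share bounds the mean squared error by
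$$\sum_{J\ne\emptyset}\frac{\mathbb E\|\mathbb E[h1_E\mid X_J]\|^2}{|E|^2\prod_{j\in J}n_j}.\tag{S.7}$$
Let $E^J$ be the projection of $E$ onto the coordinates in $J$. For our events, each nonempty fiber has volume $|E|/|E^J|$, so $P(E\mid X_J)\le C|E|/|E^J|$. Also $\mathbb E[\|h\|^21_E]\le C|E|$. By the Cauchy–Schwarz inequality, the term indexed by $J$ is at most $C/N_J$, where
$$N_J=|E^J|\prod_{j\in J}n_j.$$

Write $x=m\delta^u$ and $y=m\delta^v$. For $E_0$, we have $N_J\ge cn\,m^{|J|-1}|E_0^J|$. Up to constants, the possible values of $m^{|J|-1}|E_0^J|$ are
$$1,\ x,\ x^2\quad(k=3,\ y\le1),\qquad\qquad 1,\ x,\ y,\ xy,\ x^2y\quad(k=4,\ y>1).$$
Hence $N_J\ge cn\phi(\delta)$. For $E_1$, we have $N_J\ge cn\min(1,m\tau^u)\ge cn\phi(\delta)$.

In case (I), the mean squared errors of $\hat T(\theta)$ and $\hat G$ are therefore at most $C/(n\phi(\delta))=C\delta^2$. In case (III), $\rho=\tau^2$, so the same bound equals $C\tau^2\delta^2$.

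In case (II), $|E_2|=|E_0||E_1|q_b$. Suppose first that $J$ meets only one of the two groups of arguments. Integrating out the other group over the common block produces a factor $T_Q$ or $G_Q$, which is $O(\tau)$ by (S.5). The corresponding term of (S.7) is thus at most $C\tau^2/(n\phi(\delta))$.

If $J$ meets the two groups in nonempty sets $J_0$ and $J_1$, then $m\tau^u\ge1$ gives
$$N_J=N_{J_0}N_{J_1}q_b\ge c\,n\phi(\delta)\,n\tau^{u_2}.$$
The total in case (II) is therefore at most
$$\frac{C}{n\phi(\delta)}\Big(\tau^2+\frac1{n\tau^{u_2}}\Big)\le\frac{C\tau^2}{\rho n\phi(\delta)}=C\tau^2\delta^2.$$

The entries of $\hat T-T$ are polynomials of degree at most four in $\theta$. On this finite-dimensional space, the supremum norm and the $L^2$ norm over the sphere are equivalent. In all three cases,
$$\mathbb E\sup_\theta\|\hat T(\theta)-T(\theta)\|^2\le C\ell^2\delta^2.\tag{S.8}$$

**Step 3: Risk.** By the definition of $\hat\theta$,
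$$\|T(\hat\theta)\|\le\|T(\gamma)\|+2\sup_\theta\|\hat T(\theta)-T(\theta)\|.$$
Let $\hat\alpha$ be the angle between $\hat\theta$ and $\gamma$. Equations (S.6) and (S.8) give $\mathbb E\sin^2\hat\alpha\le C\delta^2/\tau^2$. Since $\min_\pm\|\hat\theta\pm\gamma\|\le\sqrt2\sin\hat\alpha$, this proves the upper bound in Theorem 4.2.

In case (I), if $\hat\gamma^\top\gamma\ge0$, then $\|\hat\gamma-\gamma\|\le\sqrt2\sin\hat\alpha$. Otherwise $\hat\gamma^\top\hat G\ge0$ implies
$$c\tau\le\gamma^\top G\le(\gamma+\hat\gamma)^\top G+\hat\gamma^\top(\hat G-G)\le C\tau\sin\hat\alpha+\|\hat G-G\|.$$
As $\|\hat\gamma-\gamma\|\le2$, both situations give $\|\hat\gamma-\gamma\|\le C(\sin\hat\alpha+\|\hat G-G\|/\tau)$. This proves the upper bound in Theorem 4.1. ∎

### A.2 Auxiliary Lemmas

Let $\nu$ be the uniform law on $[-1,1]$, and write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. In the first two lemmas, $j\in\{1,2\}$ and $C$ may depend on the integer $L$.

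**Lemma A.1.** *Let $\Gamma:[-1,1]^j\to\mathbb R^j$ be continuous with $\|\Gamma(x)-x\|\le b\le1$. There is a polynomial $r$ with $\int r\,d\nu^j=0$ and $|r|\le Cb$ on $[-1,1]^j$ such that*
$$\int\psi\,(1+r)\,d\nu^j=\int\psi\circ\Gamma\,d\nu^j$$
*for every polynomial $\psi$ of degree at most $L$.*

*Proof.* Let $\psi_0=1,\psi_1,\dots$ be an orthonormal basis of these polynomials, and take $r=\sum_{i\ge1}(\int\psi_i\circ\Gamma\,d\nu^j)\psi_i$. Each coefficient equals $\int(\psi_i\circ\Gamma-\psi_i)\,d\nu^j=O(b)$. ∎

**Lemma A.2.** *Suppose that two laws on $\mathbb R^j$ are supported in a common ball of radius $b$ and have the same moments up to order $L$. Their convolutions with $N(0,\sigma^2I)$ are within $Cb^{L+1}$ in total variation.*

*Proof.* Let $\varphi$ be the Gaussian density. Expand the $L^1$-valued map $x\mapsto\varphi(\cdot-x)$ to order $L$ at the center of the ball. The polynomial terms cancel. The remainder is $O(b^{L+1})$ because the derivatives of $\varphi$ are integrable. ∎

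The next bound is of a known type; compare [14].

**Lemma A.3.** *Let $P_\mu=\frac12N(\mu,\sigma^2I)+\frac12N(-\mu,\sigma^2I)$. In every dimension,*
$$H^2(P_\mu,P_{\mu'})\le C\|\mu-\mu'\|^2\min\{1,\ \|\mu\|^2+\|\mu'\|^2\}.$$

*Proof.* Rescale so that $\sigma=1$. The score in a unit direction $e$ is $e^\top y\tanh(\mu^\top y)-e^\top\mu$. It has mean zero, so its second moment is
$$\mathbb E[(e^\top Y)^2\tanh^2(\mu^\top Y)]-(e^\top\mu)^2.$$
This is at most $1$. If $\|\mu\|\le1$, it is also at most $\mathbb E[(e^\top Y)^2(\mu^\top Y)^2]\le10\|\mu\|^2$. The $L^2$ norm of the derivative of the square-root density is half the square root of this second moment. Integrate along the segment from $\mu$ to $\mu'$. ∎

### A.3 Proof of the Lower Bounds in Theorems 4.1 and 4.2

For Theorem 4.1, set $\rho=1$ throughout. Put $\bar\delta=\min(\delta,\tau)$ and $L=\lceil3+2u\rceil$. Monotonicity, together with $\rho\ge\bar\delta^2$ and $\phi(\bar\delta)\ge\bar\delta^{2u}$, gives
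$$\rho n\bar\delta^2\phi(\bar\delta)\le1,\qquad n\bar\delta^{L+1}\le1.\tag{S.9}$$
We will choose small constants $\eta$, $a$ and $\lambda$ in $(0,1/4]$, in that order. No constant $C$ below depends on $a$ or $\lambda$. Set $\varepsilon=\lambda\bar\delta/\tau$.

**Step 1: The law of $Z$.** For a large constant $K'$, let $l_f,l_c,l_b$ equal $\langle K'x^{1/d}\rangle$ for $x=\bar\delta^u,\bar\delta^v,\tau^{u_2}$, respectively. For Theorem 4.1, use $l_b=1$ instead. Then $l_f\le l_c\le l_b$, where (C) is needed only for Theorem 4.2.

Put $b=B^{-1/(3d)}$ and construct three levels of cubes.

1. Split $[0,1]^d$ into $l_b^{-d}$ equal cubes and shrink each concentrically by the factor $b$. These are the blocks.
2. Split each block into $(l_b/l_c)^d$ cubes and shrink again. These are the coarse cells.
3. Split each coarse cell into $(l_c/l_f)^d$ cubes and shrink again. These are the fine cells.

Let $Z$ be uniform on the union of the fine cells, where its density is $B$. A fine cell, a coarse cell and a block have probabilities $q_f=l_f^d$, $q_c=l_c^d$ and $q_b=l_b^d$.

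Distinct cubes at a level with parameter $l$ are at distance at least $b^2(1-b)l$. If the level has more than one cube, then $l>K'x^{1/d}/2$. We can therefore fix $K'$ so that this distance is at least $2^{1/\min(\beta_1,\beta_2)}x^{1/d}$.

**Step 2: Two families of distributions.** Let $e_1,e_2$ be the first two coordinate vectors. Choose an orthonormal basis $o_1,\dots,o_p$ such that the numbers $e_1^\top w$ are distinct and nonzero for $w\in\mathcal W=\{\pm o_1,\dots,\pm o_p\}$. The uniform law on $\mathcal W$ has covariance $I/p$. Let $\varpi$ be the uniform measure on a small ball around this law in the probability simplex, chosen so that every law $\pi$ in the ball has covariance at least $\kappa I$.

Put
$$\gamma^0=e_1,\qquad \gamma^\pm=(1-a^4\varepsilon^2)^{1/2}e_1\pm a^2\varepsilon\,e_2.$$
Attach a number $A\in[-1,1]$ to each coarse cell. Attach a number $F\in[-1,1]$ and a law $\pi$ to each fine cell. On that fine cell, let $W\sim\pi$ and
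$$(g_1,g_2)=\begin{cases}\tau\,(\varepsilon F,\ \tfrac34+a\varepsilon A),&\beta_1\le\beta_2,\\ \tau\,(a\varepsilon A,\ \tfrac34+\varepsilon F),&\beta_1>\beta_2.\end{cases}$$
For Theorem 4.2, we will also multiply both functions on each block by a common sign.

On the support, $\tau/2\le|g_2|\le\tau$. The function $g_1$ changes by at most $2\bar\delta$ between the cells on which it is constant. The same holds for $g_2$ within a block, and $g_2$ changes by at most $2\tau$ between blocks. By Step 1, both Hölder conditions hold on the support.

A real Hölder function with exponent at most one extends from any subset with the same constant [15]. Truncating the extensions preserves the required bounds, including $g_2\ge0$ when there are no block signs. Thus Assumptions 2.1–2.3 hold.

We omit the block signs until Step 6. Write $\mu_w^\gamma(A,F)=g_1+g_2\gamma^\top w$, and abbreviate $\mu^{\gamma^0}$ to $\mu^0$. These functions are affine in $(A,F)$. For $\gamma\in\{\gamma^0,\gamma^+,\gamma^-\}$,
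$$\big|\mu_w^\gamma(A,F)-\tfrac34\tau e_1^\top w\big|\le C\tau\varepsilon\quad\text{on }[-1,1]^2.\tag{S.10}$$

**Step 3: Compensating for a change of $\gamma$.** Fix $\gamma\in\{\gamma^+,\gamma^-\}$. For small $a$, the numbers $\gamma^\top w$ stay bounded away from zero and from each other.

For a single $w$, the slope of $\mu_w^\gamma$ in $F$ has absolute value at least $c\tau\varepsilon$, while $|\mu_w^\gamma(A,F)-\mu_w^0(0,F)|\le Ca\tau\varepsilon$. For fixed $A$, the solution $\Gamma(F)$ of $\mu_w^\gamma(A,\Gamma(F))=\mu_w^0(0,F)$ is therefore within $Ca$ of $F$. Lemma A.1 gives a function $s_{\{w\}}(A,F)$ such that
$$\int\psi(\mu_w^\gamma(A,F))\,(1+s_{\{w\}})\,\nu(dF)=\int\psi(\mu_w^0(0,F))\,\nu(dF)\tag{S.11}$$
for all $A$ and all polynomials $\psi$ of degree at most $L$.

For a two-element set $S=\{w,w'\}$, put $\mu_S=(\mu_w,\mu_{w'})$. The matrix with rows $(1,\gamma^\top w)$ and $(1,\gamma^\top w')$ has a bounded inverse. Hence the inverse of the affine map $(A,F)\mapsto\mu_S^\gamma$ is $C/(a\tau\varepsilon)$-Lipschitz. Since $\|\mu_S^\gamma-\mu_S^0\|\le Ca^2\tau\varepsilon$, the map $(\mu_S^\gamma)^{-1}\circ\mu_S^0$ is within $Ca$ of the identity on $[-1,1]^2$.

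Apply Lemma A.1 to this map, and factor the resulting density into a marginal density $1+r_S(A)$ and a conditional density $1+s_S(A,F)$. For polynomials $\psi$ of degree at most $L$,
$$\iint\psi(\mu_S^\gamma)\,(1+r_S)(1+s_S)\,d\nu^2=\iint\psi(\mu_S^0)\,d\nu^2.\tag{S.12}$$
All the functions $r_S$ and $s_S$ are bounded by $Ca$. They satisfy $\int r_S\,d\nu=0$ and $\int s_S(A,F)\,\nu(dF)=0$.

**Step 4: The priors.** The compensation in Step 3 depends on which values of $W$ are observed. We now realize all these compensations by one prior that is fixed before sampling.

Let $S$ range over the subsets of $\mathcal W$ of size one or two. Put $\pi^S=\prod_{w\in S}\pi_w$ and $M_S=\int\pi^S\,d\varpi$. The functions $\pi^S$ are linearly independent in $L^2(\varpi)$. Indeed, a combination that vanishes on the ball vanishes on the whole simplex, and evaluating it at the vertices and then at the edge midpoints shows that its coefficients are zero. There are thus polynomials $\chi_S$ with
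$$\int\chi_S\,\pi^{S'}\,d\varpi=M_S\,1\{S=S'\}.$$
Since $\sum_w\pi_w=1$, we have $\int\chi_S\,d\varpi=0$ when $|S|=2$.

The prior $\Pi^\gamma$ treats the coarse cells independently. In each coarse cell, draw independent uniform signs $\omega_S$ for $|S|=2$, and set $\omega_S=0$ for $|S|=1$. Given $\omega$, draw $A$ with $\nu$-density
$$\Lambda_0(A)=1+\eta^{-1}\sum_{|S|=2}\omega_S\,r_S(A).$$
Given $(\omega,A)$, draw $(\pi,F)$ independently in each fine cell, with $(\varpi\otimes\nu)$-density
$$\Lambda_1(\pi,F)=1+\eta\sum_{|S|=2}\omega_S\chi_S(\pi)+\sum_S(1+\eta\omega_S)\chi_S(\pi)s_S(A,F).$$
Both expressions integrate to one. Choose $\eta$ so that $\eta\sum_S\|\chi_S\|_\infty\le1/2$. Then choose $a$ small enough for Step 3 and for both expressions to be positive.

Directly from the definitions,
$$\int\pi^S\Lambda_1\,d\varpi=M_S(1+\eta\omega_S)(1+s_S),\qquad \mathbb E_\omega[(1+\eta\omega_S)\Lambda_0]=1+r_S,\tag{S.13}$$
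where the second identity is for $|S|=2$. Moreover, $\int\Lambda_1\,\nu(dF)$ depends on neither $A$ nor $\gamma$. The joint law of all the vectors $\pi$, and hence of all inputs, is therefore the same under the two priors.

**Step 5: Coupling the samples.** Condition on $Z_1,\dots,Z_m$. Call a sample *crowded* if its fine cell contains another sample. Call it *exposed* if it is crowded and its coarse cell contains at least three crowded samples. Let $\mu_i$ be the regression function at sample $i$. We modify the two laws of $(W_i,\mu_i)_{i\le m}$ as follows.

*Samples that are not crowded.* Given $(\omega,A)$, the fine cells are independent. By (S.13), such a sample has $W_i=w$ with probability $M_{\{w\}}$, and its $F$ then has density $1+s_{\{w\}}$. By (S.11), $\mu_i$ has the same first $L$ conditional moments as $\mu_w^0(0,F')$, where $F'\sim\nu$ is a fresh variable.

Replace $\mu_i$ by this variable. By (S.10) and Lemma A.2, the law of the data changes by at most $C(\tau\varepsilon)^{L+1}$ if the sample is labeled, and it does not change otherwise. After these replacements, such samples are independent of everything else and have the same law under both priors.

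*Coarse cells with exactly two crowded samples.* The two samples share a fine cell. No other sample now depends on $(\omega,A)$, so we integrate these variables out. For $w\ne w'$ and $S=\{w,w'\}$, equations (S.12) and (S.13) give
$$\mathbb E_{\Pi^\gamma}[\pi_w\pi_{w'}\,\psi(\mu_S^\gamma)]=M_S\iint\psi(\mu_S^0)\,d\nu^2,$$
which does not depend on $\gamma$.

If both samples have the value $w$, their means coincide. In that case use
$$\pi_w^2=\pi_w-\sum_{w'\ne w}\pi_w\pi_{w'}.$$
The preceding display, together with (S.11) and (S.13), shows that $\mathbb E_{\Pi^\gamma}[\pi_w^2\,\psi(\mu_w^\gamma)]$ does not depend on $\gamma$ either.

Thus the two values of $W$ have the same law under both priors, and the conditional moments of the two means agree up to order $L$. Replace the law of the pair under $\gamma^-$ by its law under $\gamma^+$. By Lemma A.2, this costs at most $C(\tau\varepsilon)^{L+1}$ if the pair contains a label, and nothing otherwise.

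*Exposed samples.* Their values of $W$ have the same joint law under both priors. We couple these values to be equal. By (S.10), their means then differ by at most $C\tau\varepsilon$.

We have obtained common inputs and two random mean vectors $\mu^+,\mu^-$ with
$$|\mu_i^+-\mu_i^-|\le C\lambda\bar\delta\,1\{i\text{ is exposed}\},\qquad |\mu_i^\pm|\le C\tau.\tag{S.14}$$
By (S.9), the data laws they generate are within $Cn(\lambda\bar\delta)^{L+1}\le C\lambda$ of the two original mixture laws in total variation.

**Step 6: Distance between the mixtures.** If sample 1 is exposed, another sample lies in its fine cell. In addition, either a third sample lies in that cell, or two further samples share a fine cell in the same coarse cell. Union bounds give
$$P(1\text{ is exposed})\le\min\{1,\ mq_f,\ m^2q_f^2+m^3q_f^2q_c\}\le C\phi(\bar\delta).\tag{S.15}$$

For Theorem 4.1, joint convexity of $H^2$ bounds the squared Hellinger distance between the modified laws by
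$$\frac1{4\sigma^2}\,\mathbb E\sum_{i\le n}(\mu_i^+-\mu_i^-)^2\le C\lambda^2n\bar\delta^2\phi(\bar\delta)\le C\lambda^2.$$

For Theorem 4.2, multiply both functions on each block by an independent uniform sign. Because the noise is symmetric, this has the same effect on the data as multiplying all labels in the block by that sign. This operation is a Markov kernel, so the approximation errors from Step 5 do not increase.

Given the inputs and $\mu^\pm$, the label vectors of different blocks are now independent mixtures of the form in Lemma A.3. Let $n_*$ be the number of labeled samples in the block of sample 1. Joint convexity, subadditivity of $H^2$ over products, Lemma A.3 and (S.14) give
$$H^2\le C\lambda^2n\bar\delta^2\,\mathbb E\big[1\{1\text{ is exposed}\}\min(1,\tau^2n_*)\big].$$
Each event in the union bounds for (S.15) involves at most four samples. Every other sample falls into the block independently with probability $q_b\le C\tau^{u_2}$. Hence
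$$\mathbb E[1\{1\text{ is exposed}\}\,n_*]\le C\phi(\bar\delta)(4+nq_b).$$
Together with (S.15) and (S.9), this yields $H^2\le C\lambda^2\rho n\bar\delta^2\phi(\bar\delta)\le C\lambda^2$.

In both theorems, the total variation distance between the two mixture laws is therefore at most $C\lambda$. Fix $\lambda$ so that it is at most $1/4$. Every test between $\gamma^+$ and $\gamma^-$ then has average error probability at least $3/8$.

The second coordinates of these vectors are $\pm a^2\lambda\min(1,\delta/\tau)$, which proves the assertion about signs. Their distance is $2a^2\lambda\min(1,\delta/\tau)$ under either loss. Applying the testing bound to the rule that selects the vector closer to $\hat\gamma$ proves both lower bounds on the risk. ∎

### A.4 Proof of Proposition 4.3

Choose $b_1,\dots,b_n\in\mathbb R^p$ to minimize the convex quadratic function
$$\mathcal J(b)=\Big\|\sum_ib_i\otimes\Phi_1(Z_i)\Big\|^2+\Big\|\sum_i(b_iW_i^\top-I)\otimes\Phi_2(Z_i)\Big\|^2+\sum_i\|b_i\|^2.$$
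For comparison, take $b_i^*=\operatorname{Cov}(W_i\mid Z_i)^{-1}(W_i-\mathbb E[W_i\mid Z_i])$. These vectors satisfy
$$\|b_i^*\|\le2/\kappa,\qquad \mathbb E[b_i^*\mid Z_i]=0,\qquad \mathbb E[b_i^*W_i^\top\mid Z_i]=I.$$
The first two sums in $\mathcal J(b^*)$ thus have bounded, independent, centered terms. Hence $\mathbb E\mathcal J(b)\le\mathbb E\mathcal J(b^*)\le Cn$.

Put $\tilde\gamma=n^{-1}\sum_ib_iY_i$. Then
$$n\tilde\gamma-\sum_ig_2(Z_i)\gamma=\sum_ib_ig_1(Z_i)+\sum_ig_2(Z_i)(b_iW_i^\top-I)\gamma+\sum_ib_i\xi_i.$$
The weights depend only on the inputs, so each of the three sums on the right has second moment at most $C\,\mathbb E\mathcal J(b)$. Let $\bar g=\mathbb Eg_2(Z)$. Since $|g_2|\le1$, it follows that $\mathbb E\|\tilde\gamma-\bar g\gamma\|^2\le C/n$.

Take $\hat\gamma=\tilde\gamma/\|\tilde\gamma\|$, or any unit vector if $\tilde\gamma=0$. The inequality $\|\hat\gamma-\gamma\|\le2\|\tilde\gamma-\bar g\gamma\|/\bar g$ and the assumption $\bar g\ge\tau$ complete the proof. ∎
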